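\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Rank Growth in the Incremental SVD Method for Non-Fickian Flows: Lower and Upper Bounds on Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The incremental SVD method of Chen, Zhang and Zuo compresses the history of a non-Fickian flow while the flow is being computed. Its storage has been estimated in terms of the rank of the solution. We show that this rank does not control the storage, because truncation errors return to the solver through the memory term. We study the Crank--Nicolson version of the method for their model problem on the unit square, in exact arithmetic and with their choice of one tolerance for both truncations. The kernel is smooth and nonnegative, has integral below one, and behaves like $t^{\alpha-1}$ at the origin for an integer $\alpha\ge1$. For every tolerance, every large number $N$ of time steps and every sufficiently fine mesh, we construct data whose uncompressed solution has rank exactly two, while the method stores at least $N^{1/(4\alpha+6)}/\log^4N$ vectors. The growth is governed by the number $T_{sv}$ of singular value truncations. For solutions of fixed rank and $N\ge T_{sv}^3$, the stored rank is at most $(1+T_{sv})^{1/(2\alpha+2)}$ up to logarithmic factors, and this exponent is optimal. For the kernel $\ln(1+t)$ it equals $1/6$. Without the restriction $N\ge T_{sv}^3$, we prove an upper bound with exponent $1/3$.
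\end{abstract}

\section{Introduction}
A basic model of non-Fickian flow in a porous medium asks for $u=u(x,t)$ such that
\begin{subequations}\label{pde}
\begin{align}
u_t-\Delta u-\int_0^tK(t-t')\Delta u(t')\,{\rm d}t'&=f&&\text{in }\Omega\times(0,1],\\
u&=0&&\text{on }\partial\Omega\times(0,1],
\end{align}
\end{subequations}
with $u(\cdot,0)$ prescribed. We take $\Omega=(0,1)^2$, and $K$ is a nonnegative memory kernel. A standard discretization with $m$ spatial unknowns and $N$ time steps keeps all previous solutions, at a cost of $\mathcal O(mN)$ in storage.

Many fast methods lower this cost by using the structure of the kernel; see, for example, \cite{SLL,McLean}. Chen, Zhang and Zuo \cite{CZZ} compress the solution instead. Each new snapshot is passed to the incremental singular value decomposition (SVD) \cite{Brand,Zhang}, and the memory term is evaluated from the compressed history. They bound the additional error by a multiple of $(T_{sv}+1)\tol$, where $\tol$ is the tolerance and $T_{sv}$ counts the singular value truncations. They give the storage as $\mathcal O((m+N)r)$, with $r$ the rank of the solution data, independently of the kernel. The same approach and storage count appear for subdiffusion in \cite{LZZ} and for Oldroyd fluids in \cite{CZZ2}. For a fixed data stream, the truncation error was estimated by Fareed and Singler \cite{FS}, and a sharp operator norm bound is given in the 2026 version of \cite{Zhang}.

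What the method actually stores is $\mathcal O((m+N)k)$ numbers, where $k$ is the rank it retains. If a given matrix of rank $r$ is compressed, then $k\le r$. Inside the solver, however, each truncation changes all later snapshots. Rank bounds that account for the effect of truncation are available for some other low-rank integrators \cite{BDS}, but we know of no published comparison of $k$ with $r$ for this method.

In this paper we make the comparison for \eqref{pde}, the equation used in the first two experiments of \cite{CZZ}. We work in exact arithmetic and, as in \cite{CZZ}, use one tolerance for both truncations. The kernel is smooth, has integral below one, and satisfies $K(t)\sim ct^{\alpha-1}$ as $t\to0$, with $c>0$ and an integer $\alpha\ge1$.
\begin{itemize}
\item We construct solutions of rank two for which $k$ grows like a power of $N$. Hence no bound on $k$ in terms of $r$ and logarithmic factors is possible. Rank two is minimal, since a solution of rank one is stored without error.
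\item For solutions of fixed rank and $N\ge T_{sv}^3$, we bound $k$ by $(1+T_{sv})^{1/(2\alpha+2)}$ up to logarithmic factors. Our examples attain this exponent, so the worst-case storage also depends on the kernel.
\end{itemize}

The examples work as follows. A pulse that stays below the tolerance leaves an error in the history. The memory term converts it into a small disturbance in a new spatial direction. A run of singular value truncations then rotates a freshly stored vector onto that direction, and the error left by the next pulse has a component along it. The solver is thus made to carry out an Arnoldi process. A trace inequality shows that the process does not break down. These are worst-case examples, with sources that oscillate on the scale of the time step. They depend on the common tolerance, and Remark \ref{rem:fix} shows how to exclude them.

Sections \ref{sec:fem} and \ref{sec:isvd} describe the standard and the compressed scheme. Section \ref{sec:rank} states and proves the rank estimates, and Section \ref{sec:end} lists the questions left open.

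\section{The finite element method for the integro-differential equation}\label{sec:fem}
Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a mesh of size $h$ from a shape-regular, quasi-uniform family. We identify $V_h$ with $\mathbb R^m$ through the nodal basis, and write $M$ and $A$ for the mass and stiffness matrices. The Euclidean inner product and norm are $\ip\cdot\cdot$ and $|\cdot|$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $P_X$ is the orthogonal projection onto a subspace $X$.

Let $\Delta t=1/N$ and $t_n=n\Delta t$. A sequence $y=(y_n)_{n=0}^N$ is extended by zero to $n<0$ and identified with the matrix whose columns are $y_n$. We set
\[
\partial y_n=\frac{y_n-y_{n-1}}{\Delta t},\qquad \bar y_n=\frac{y_n+y_{n-1}}2,
\]
and $*$ denotes causal convolution, in discrete or continuous time. The Crank--Nicolson scheme \cite[(2.3)]{CZZ} reads
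\begin{equation}\label{fem}
\partial u_n+L\bar u_n+L\sum_{j=1}^{n-1}\omega_{n-j}\bar u_j=\bar f_n,\qquad 1\le n\le N.
\end{equation}
Here $f_n$ is the $L^2$ projection of $f(t_n)$, and
\[
L=\big(1+\tfrac12\Delta tK(0)\big)M^{-1}A,\qquad \omega_0=0,\qquad \omega_i=\frac{\Delta t\,K(t_i)}{1+\frac12\Delta tK(0)}\quad(i\ge1).
\]
In the proofs we absorb the denominator, which is $1+\mathcal O(\Delta t)$, into $K$. We call $U=[u_0\mid\cdots\mid u_N]$ the \emph{solution data}.

The matrix $L$ is self-adjoint and positive in the \emph{mass inner product} $h^{-2}\ip{Mx}{y}$, whose norm is equivalent to $|\cdot|$ uniformly in $h$. Hence $\|g(L)\|$ is at most a constant times the maximum of $|g|$ on the spectrum of $L$.

\section{The incremental SVD method}\label{sec:isvd}
Let $u_0\ne0$, and start from $\widehat u_0=u_0$ and $\widetilde U_0=[u_0]$. Given the compressed history $\widetilde U_{n-1}=[\widetilde u_{n-1,0}\mid\cdots\mid\widetilde u_{n-1,n-1}]$, the method \cite[(4.1)]{CZZ} computes $\widehat u_n$ from
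\begin{equation}\label{isvd}
\partial\widehat u_n+L\bar{\widehat u}_n+L\sum_{j=1}^{n-1}\omega_{n-j}\frac{\widetilde u_{n-1,j}+\widetilde u_{n-1,j-1}}2=\bar f_n.
\end{equation}
Let $P$ project orthogonally onto the range of $\widetilde U_{n-1}$, and let $p=|(I-P)\widehat u_n|$. In exact arithmetic, the update \cite[Algorithm 3]{CZZ} has one of three outcomes.
\begin{itemize}
\item[(i)] \emph{$p$-truncation.} If $p<\tol$, then $\widetilde U_n=[\widetilde U_{n-1}\mid P\widehat u_n]$.
\item[(ii)] \emph{No truncation.} If $p\ge\tol$ and the smallest positive singular value of $[\widetilde U_{n-1}\mid\widehat u_n]$ is at least $\tol$, then $\widetilde U_n$ is this matrix. The rank increases by one.
\item[(iii)] \emph{Singular value truncation.} If $p\ge\tol$ and that singular value is $\mu_n<\tol$, with unit singular vectors $q_n$ and $\zeta_n$, then $\widetilde U_n=[\widetilde U_{n-1}\mid\widehat u_n]-\mu_nq_n\zeta_n^\top$. The rank is unchanged.
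\end{itemize}
The \emph{stored rank} is $k=\rank\widetilde U_N$, and $T_{sv}$ is the number of steps of type (iii).

Let $x_n$ be the appended column, so that $x_n=P\widehat u_n$ in case (i) and $x_n=\widehat u_n$ otherwise. Put $\mu_n=0$ and $\zeta_n=0$ outside case (iii), and define
\[
e_n=\widehat u_n-u_n,\qquad \rho_n=\widehat u_n-x_n,\qquad z_n=x_n-u_n=e_n-\rho_n.
\]
Then $|\rho_n|\le\tol$, and
\begin{equation}\label{gram}
H_n:=\widetilde U_n\widetilde U_n^\top=\widehat H_n-\sum_{i\le n}\mu_i^2q_iq_i^\top,\qquad\text{where}\quad \widehat H_n=\sum_{i\le n}x_ix_i^\top.
\end{equation}

\section{Rank estimates}\label{sec:rank}
\subsection{Assumptions and Main Results}
\begin{assumption}\label{ass}
The kernel $K\in C^\infty[0,1]$ is nonnegative and $\int_0^1K<1$. There is an integer $\alpha\ge1$ with $K^{(\alpha-1)}(0)\ne0$ and $K^{(i)}(0)=0$ for $0\le i<\alpha-1$.
\end{assumption}
This implies Assumption 1 of \cite{CZZ} for \eqref{pde}. The kernel $\ln(1+t)$ of \cite[Example 1]{CZZ} satisfies it with $\alpha=2$. Constants below may depend on $K$ and on the mesh family, but not on $h$, $N$, $\tol$ or the data.

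\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass} there are $\lambda_0,c_1>0$ with the following property. Let $\lambda\ge\lambda_0$, $h\le c_1/\lambda$, $N\ge\lambda^{4\alpha+6}$ and $\tol>0$. Then there are an initial value in $V_h$ and a source $f\in C^\infty([0,1];V_h)$ such that $|u_0|=2\,\tol$, $\max_n|u_n|\le3\,\tol$, and
\[
\rank U=2,\qquad T_{sv}\le\lambda^{2\alpha+2},\qquad k\ge\frac{\lambda}{\log^4\lambda}.
\]
In particular, if $h\le\Delta t$ and $N$ is large, there are solution data of rank two with $k\ge N^{1/(4\alpha+6)}/\log^4N$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and let $N$ exceed a constant depending on $K$. Suppose that $u_0\ne0$ and that $\|U-U^\circ\|_F\le\tol$ for a matrix $U^\circ$ of rank at most $r$. Put
\[
\Lambda=\log\Big(N+\frac{\max_n|u_n|}{\tol}+\frac{\tol}{|u_0|}\Big).
\]
Then, with $C$ depending also on $r$,
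\begin{align}
k&\le C\Lambda\,(1+T_{sv})^{1/3},\label{up1}\\
k&\le C\Lambda^4(1+T_{sv})^{1/(2\alpha+2)}\qquad\text{if }N\ge T_{sv}^3.\label{up2}
\end{align}
\end{theorem}

\begin{remark}
Take $N=\lceil\lambda^{6\alpha+6}\rceil$ in Theorem \ref{thm:lower}. Then $N\ge T_{sv}^3$ and $\Lambda\le C\log\lambda$. Hence, for $r\ge2$, the exponent $1/(2\alpha+2)$ in \eqref{up2} cannot be lowered, even if $\Lambda^4$ is replaced by any other power of $\Lambda$.
\end{remark}

\subsection{The error equation}
Both schemes are invariant under a simultaneous scaling of the data and the tolerance, so we set $\tol=1$ from now on. The two lemmas of this subsection hold for arbitrary data. The first uses the orthogonality of the discarded right singular vectors, which is familiar from the fixed-rank algorithm \cite{CGV}.

\begin{lemma}\label{lem:err}
Let $T_n$ be the number of singular value truncations before step $n$. Then
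\begin{equation}\label{erreq}
\partial e_n+L\bar e_n=L\big(\chi_n-(\omega*\bar z)_n\big),\qquad e_0=\chi_0=0,
\end{equation}
where $\chi_n$ is a combination of the vectors $q_i$, $i<n$, determined by the first $n-1$ steps. Moreover,
\[
\sum_{j\le n}|\chi_j-\chi_{j-1}|\le C\sqrt{T_n/N},\qquad \sum_{j\le N}|\chi_j-\chi_{j-1}|^2\le C/N.
\]
\end{lemma}
\begin{proof}
Pad each $\zeta_i$ with zeros. We have $\widetilde U_i\zeta_i=0$. A padded null vector of $\widetilde U_{n-1}$ is a null vector of $[\widetilde U_{n-1}\mid x_n]$, so it is orthogonal to $\zeta_n$ and is annihilated by $\widetilde U_n$. Thus the nonzero $\zeta_i$ are orthonormal. Also $\widetilde U_n=[x_0\mid\cdots\mid x_n]-\sum_{i\le n}\mu_iq_i\zeta_i^\top$.

Extend $K$ smoothly to $[-2,1]$, and define $\varpi(t)\in\mathbb R^{N+1}$ by
\[
\varpi_j(t)=\tfrac12\Delta t\big(K(t-t_j)1_{j\ge1}+K(t-t_{j+1})\big).
\]
Then $|\varpi(t)|+|\varpi'(t)|\le CN^{-1/2}$. Subtracting \eqref{fem} from \eqref{isvd} gives \eqref{erreq} with
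\[
\chi_n=\sum_{i<n}\mu_iq_i\ip{\zeta_i}{\varpi(t_n)}-\tfrac12\Delta tK(0)\mu_{n-1}(\zeta_{n-1})_{n-1}q_{n-1}.
\]
By Bessel's inequality,
\[
|\chi_{j+1}-\chi_j|\le CT_j^{1/2}N^{-3/2}+|\ip{\zeta_j}{\varpi(t_{j+1})}|+C\Delta t(\mu_j+\mu_{j-1}),
\]
and
\[
\sum_j\ip{\zeta_j}{\varpi(t_{j+1})}^2\le2\sum_j\Big(\ip{\zeta_j}{\varpi(0)}^2+\int_0^1\ip{\zeta_j}{\varpi'(t)}^2{\rm d}t\Big)\le C/N.
\]
This proves the second estimate. The last two terms in the bound for $|\chi_{j+1}-\chi_j|$ vanish for all but $2T_n$ indices $j<n$, so the Cauchy--Schwarz inequality gives the first.
\end{proof}

Let $R=(I+\frac12\Delta tL)^{-1}(I-\frac12\Delta tL)$, and define
\[
(\Psi y)_n=\sum_{j\le n}R^{n-j}(I-R)y_j,\qquad \Phi y=\Psi\bar y.
\]
Then \eqref{erreq} is equivalent to $e=\Psi\chi+\Phi(\omega*(\rho-e))$.

\begin{lemma}\label{lem:reg}
We can write $e=e^p+e^{sv}$, where $e^p=\Phi(\omega*(\rho-e^p))$ and
\[
\|\partial e^p\|_F\le C\sqrt N,\qquad \sum_n|e^{sv}_n-e^{sv}_{n-2}|\le C,\qquad \max_n|e_n^{sv}|\le C\sqrt{T_{sv}/N}.
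\]
In particular, $\sum_n|e^p_n-e^p_{n-1}|\le C$ and $\max_n|e_n|\le C$.
\end{lemma}
\begin{proof}
On an eigenvector of $L$ with eigenvalue $\lambda$, the convolution $\Phi$ has the symbol
\[
\xi\mapsto\Big(1+\frac2{\lambda\Delta t}\,\frac{1-\xi}{1+\xi}\Big)^{-1},
\]
whose modulus is at most one in the unit disc. So $\Phi$ is a contraction on $\ell^2$ with the mass inner product. For large $N$, $\|\omega\|_{\ell^1}$ is bounded away from one, and hence $\mathcal R=(I+\Phi\,\omega*)^{-1}$ is bounded. Put $e^p=\mathcal R\Phi(\omega*\rho)$ and $e^{sv}=\mathcal R\Psi\chi$. All these operators commute with $\partial$ and with averaging.

Let $0\le i\le\alpha$. Assumption \ref{ass} gives $|\partial^i\omega_n|\le C$ for $n\le i$ and $|\partial^i\omega_n|\le C\Delta t$ for $n>i$. Thus
\begin{equation}\label{omega}
\|\partial^i\omega\|_{\ell^1}\le C,\qquad 0\le i\le\alpha.
\end{equation}
Since $|\rho_n|\le1$, the first estimate follows. The second follows from $\partial\bar e^{sv}=\mathcal R\Phi\partial\chi$ and $\|\partial\chi\|_F\le C\sqrt N$. Finally,
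\[
|(\Psi\chi)_n|=\Big|\sum_{j\le n}(I-R^{n-j+1})(\chi_j-\chi_{j-1})\Big|\le C\sqrt{T_{sv}/N}.
\]
Hence $\|e^{sv}\|_F\le C\sqrt{T_{sv}}$. The identity $e^{sv}=\Psi\chi-\omega*\Phi e^{sv}$ and the bound $\|\omega\|_{\ell^2}\le CN^{-1/2}$ give the third estimate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Any sequence $(u_n)$ solves \eqref{fem} for some source: determine $\bar f_n$ from \eqref{fem}, put $f_0=0$ and $f_n=2\bar f_n-f_{n-1}$, and interpolate in time. By \eqref{erreq}, $e_n$ depends only on $u_0,\dots,u_{n-1}$. We may therefore choose each $u_n$ after inspecting $e_n$ and $\widetilde U_{n-1}$.

We use the parameters
\[
\ell=\log\lambda,\qquad s=\lceil\lambda/\ell^4\rceil,\qquad \tau=\ell^2/\lambda,\qquad \theta=\frac1{20\sqrt s},\qquad \eps=\lambda^{-\alpha-2},\qquad W=\lambda^{3\alpha+4}.
\]
The construction has $s$ stages of duration $\tau$, and $s\tau=o(1)$. Here and below, $o(\cdot)$ refers to $\lambda\to\infty$, and constants are independent of $\lambda$ and of the stage.

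\subsubsection*{Step 1: The spatial modes and the pulse}
Every prime congruent to $1$ modulo $4$ is a sum of two positive squares. By the prime number theorem for arithmetic progressions, the interval $[1.1\lambda,1.9\lambda]$ thus contains at least $c\lambda/\ell$ distinct Dirichlet eigenvalues $\pi^2(i^2+j^2)$ of $\Omega$. When $h^2\lambda$ is small, their finite element approximations have error at most $Ch^2\lambda^2$ \cite[Chapter 6]{SF}. So, for small $c_1$, the matrix $L$ has $m_0\ge c\lambda/\ell$ eigenvalues in $[\lambda,2\lambda]$ at mutual distance at least one.

Let $\phi_1,\dots,\phi_{m_0}$ be corresponding eigenvectors, in increasing order of the eigenvalues and orthonormal in the mass inner product. Put
\[
\cE=\spn\{\phi_1,\dots,\phi_{m_0}\},\qquad \psi=m_0^{-1/2}\sum_i\phi_i,\qquad S=\spn\{\phi_1,\psi\}.
\]
Let $w,w'$ be a Euclidean orthonormal basis of $S$ with $w$ parallel to $\phi_1$. We will choose every $u_n$ in $S$. Then all vectors in both schemes lie in $\cE$, and we restrict all operators to $\cE$. There $\|L\|\le C\lambda$ and $\|\ee^{-Lt}\|\le C\ee^{-\lambda t}$. By \eqref{erreq} and Lemma \ref{lem:reg},
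\begin{equation}\label{lip}
|e_n-e_{n-1}|\le C\lambda/N.
\end{equation}

Let $e(t)$ be the piecewise linear interpolant of $(e_n)$, and $z(t)$ the piecewise constant interpolant of $(z_n)$. As long as $T_n\le\lambda^{2\alpha+2}$, Lemma \ref{lem:err} gives $|\chi_n|\le C\eps$. Then \eqref{erreq} and \eqref{lip} yield $e'+Le=-L(K*z+\mathcal O(\eps))$, that is,
\begin{equation}\label{cont}
e=-\Gamma*z+\mathcal O(\eps),\qquad \Gamma=(L\ee^{-L\,\cdot})*K.
\end{equation}
Integration by parts gives
\begin{equation}\label{gamma}
\Gamma(t)=K(t)I-K(0)\ee^{-Lt}-\Gamma_1(t),\qquad \Gamma_1=\ee^{-L\,\cdot}*K'.
\end{equation}
We have $\Gamma(0)=\Gamma_1(0)=0$, $\int_0^1\|\Gamma'\|\le C$ and $\int_0^1\|\Gamma_1'\|\le C/\lambda$. Consequently, for any $\cE$-valued function $y$,
\begin{equation}\label{prim}
|(\Gamma*y)(t)|+\lambda|(\Gamma_1*y)(t)|\le C\max_{t'\le t}\Big|\int_0^{t'}y\Big|.
\end{equation}

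Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $|\varphi^{(\alpha+2)}|\le1/4$. Define the pulse and its response by
\[
a(t)=\varphi^{(\alpha+2)}(\lambda t),\qquad F=\Gamma*a,\qquad G=F(1/\lambda).
\]
Integrating by parts $\alpha+2$ times, we obtain
\[
(K*a)(t)=\sum_{i=0}^2K^{(\alpha-1+i)}(0)\,\lambda^{-\alpha-i}\varphi^{(2-i)}(\lambda t)+\mathcal O(\lambda^{-\alpha-3}).
\]
It follows that
\begin{equation}\label{F}
\|F(t)\|\le C\lambda^{-\alpha}\ee^{-\lambda t}+C\lambda^{-\alpha-3},\qquad
\Big\|\int_0^tF\Big\|\le C\lambda^{-\alpha-1}\ee^{-\lambda t}+C\lambda^{-\alpha-3}.
\end{equation}
It also follows that $G=\lambda^{-\alpha}\gamma(L/\lambda)$, where
\[
\gamma(x)=K^{(\alpha-1)}(0)\,x^3\int_0^1\ee^{-x(1-t)}\varphi(t)\,{\rm d}t+\mathcal O(1/\lambda)\quad\text{in }C^1[1,2].
\]
The main term has logarithmic derivative at least $3/x-1\ge1/2$. So the eigenvalues $\gamma_i$ of $G$ satisfy $|\gamma_i-\gamma_j|\ge c\lambda^{-\alpha-1}|i-j|$.

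The next lemma shows that no small subspace containing $\psi$ is nearly invariant under $G$. It is a finite-dimensional form of the trace obstruction for operators with absolutely continuous spectrum; see \cite{Voi}.

\begin{lemma}\label{lem:trace}
Let $Z\subset\cE$ contain $\psi$ and have dimension at most $m_0/2$. Let $(b_i)$ be a basis of $Z$ whose Gram matrix has its spectrum in $[1/2,2]$. Then
\[
\sum_i\dist(Gb_i,Z)\ge c\lambda^{-\alpha}\ell^{-2}.
\]
\end{lemma}
\begin{proof}
We use coordinates in the basis $(\phi_i)$ and the mass inner product, which changes only the constants. Let $Q$ be the orthogonal projection onto $Z$ and $E=(I-Q)GQ$. Define $\Upsilon_{ii}=0$ and $\Upsilon_{ij}=1/(m_0(\gamma_i-\gamma_j))$ for $i\ne j$. Summing along rows and columns gives $\|\Upsilon\|\le C\lambda^{\alpha+1}\ell/m_0\le C\lambda^\alpha\ell^2$. Since $G\Upsilon-\Upsilon G=\psi\psi^\top-I/m_0$,
\[
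\tfrac12\le\tr\big(Q(G\Upsilon-\Upsilon G)\big)=\tr(E^\top\Upsilon)-\tr(\Upsilon E)\le2\|\Upsilon\|\,\|E\|_1,
\]
where $\|\cdot\|_1$ is the trace norm. The basis of $Z$ dual to $(b_i)$ is bounded, so $\|E\|_1\le C\sum_i\dist(Gb_i,Z)$.
\end{proof}

\subsubsection*{Step 2: Storing a direction that is below the tolerance}
We call the sequence of steps in the following lemma a \emph{capture}.

\begin{lemma}\label{lem:cap}
Suppose that $H_{n-1}$ has range $X$, with $H_{n-1}\ge WP_X$ and $\|P_XP_S\|\le1/10$. Let $Z\supset S$ satisfy $\|P_Z-P_{X+S}\|\le C\eps$. Let $e_*=e(t_*)$ for some $t_*\in(t_{n-1},t_n]$ with $t_*\le1/2$, and suppose that
\[
|e_*|\le C\lambda^{-\alpha},\qquad \eta:=\dist(e_*,Z)\ge\lambda^{-\alpha-1/2}/\ell.
\]
Then we can choose at most $\lambda^{2\alpha+2}/s$ vectors $u_n,u_{n+1},\dots\in S$, of norm at most $3$, which cause one rank increase followed by singular value truncations. The resulting range $X'$ and some unit vector $y\in\cE$ satisfy
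\begin{gather}
\|P_{X'}-P_X-yy^\top\|\le\eps/s,\label{capa}\\
\theta/2\le\ip yw\le\theta,\qquad |\ip y{w'}|\le\theta,\label{capb}\\
\dist(e_*,Z+\spn\{y\})\le C\eps.\label{capc}
\end{gather}
If instead $H_{n-1}=4ww^\top$, the same holds with $X=\{0\}$ and without the rank increase.
\end{lemma}
\begin{proof}
Put $d=\eta/4$ and $\xi=(I-P_Z)e_*/\eta$. Our parameters satisfy
\[
\eps=o(d),\qquad 1/W\le d\eps,\qquad d\le|e_*|=o(\theta).
\]
By \eqref{lip}, during the next $\lambda^{2\alpha+2}$ steps the current error $e$ satisfies $|e-e_*|\le\eps$. We are free to choose the current snapshot $v$ anywhere in $e+S$.

We use the following perturbation fact. Suppose that a Gram matrix $H$ is at least $W$ on an invariant subspace $\widetilde X$, and that $|v|\le4$. Let $B$ be the compression of $H+vv^\top$ to the orthogonal complement of $\widetilde X$ in the range of $H+vv^\top$. Assume that $B$ has size one or two, and that its eigenvalues are bounded above, away from zero, and away from each other. The Schur complement formula shows that the inverse of $H+vv^\top$ on its range is $(0\oplus B^{-1})+\mathcal O(1/W)$. Hence the eigenpairs of $B$ are eigenpairs of $H+vv^\top$ up to $\mathcal O(1/W)$. The other positive eigenvalues are at least $W$ by monotonicity, and their invariant subspace is within $\mathcal O(1/W)$ of $\widetilde X$. We denote this subspace again by $\widetilde X$, starting from $\widetilde X=X$. Over $\mathcal O(d^{-2})$ steps it moves by $\mathcal O(d^{-2}/W)=o(\eps/s)$.

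\emph{The rank increase.} Take $v=e+2w+tw'$, with $t$ chosen so that $(I-P_X)v\perp w'$. Then $|t|\le0.03$ and $|(I-P_X)v-2w|\le1/4$. By the perturbation fact no truncation occurs. The smallest positive eigenvalue $\sigma^2$ of the new Gram matrix lies in $[2,6]$. Its unit eigenvector $y$ satisfies $\ip yw\ge1/2$ and $\ip y{w'}=\mathcal O(1/W)$. With $\Pi=I-P_Z-\xi\xi^\top$ we also have $|\Pi y|\le C\eps$. If $H_{n-1}=4ww^\top$, these properties already hold for $y=w$.

\emph{The rotation.} Write $y_1=\ip yw$ and $y_2=\ip y{w'}$. We repeat the following step as long as $y_1>\theta$, and maintain $|y_2|\le\theta$. Take
\[
v=e+\frac{d-\ip ey}{y_1}\,w+tb,\qquad b=\frac{y_1w'-y_2w}{(y_1^2+y_2^2)^{1/2}}.
\]
Then $b\perp y$, $\ip vy=d$ and $v=tb+o(1)$. Since $\|P_{\widetilde X}P_S\|\le1/9$, there is a value of $t$ of either sign, with $0.9\le|t|\le1.1$, for which the residual $v-P_{\widetilde X}v-dy$ has norm $p=1+1/W$. Let $\nu$ be the normalized residual. As $\ip b{w'}\ge2^{-1/2}$, the number $\ip\nu{w'}$ has the sign of $t$ and modulus at least $1/2$. We choose the sign so that $ty_2\le0$.

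In the basis $y,\nu$, the matrix $B$ equals
\[
\begin{bmatrix}\sigma^2+d^2&d\\ d&1\end{bmatrix}
\]
up to $\mathcal O(1/W)$. The larger eigenvalue $\beta$ of this matrix lies in $[\sigma^2+d^2,\sigma^2+2d^2]$. Its eigenvector is $(1,\kappa)$, where $\kappa=d/(\beta-1)\in[d/\sigma^2,d]$. While $\sigma^2\le C$, the smaller eigenvalue is $\sigma^2/\beta\le1-cd^2$. Since $1/W=o(d^2)$, a singular value truncation takes place. It leaves the eigenpair
\begin{equation}\label{rot}
\sigma^2\le\sigma_{\rm new}^2\le\sigma^2+3d^2,\qquad y_{\rm new}=\frac{y+\kappa\nu}{\sqrt{1+\kappa^2}}+\mathcal O(1/W).
\end{equation}
By the choice of sign, the new $|y_2|$ is at most $\max\{|y_2|-\kappa/2,\kappa\}+\mathcal O(1/W)\le\theta$. Also $y_1$ changes by at most $2d$. So \eqref{capb} holds when we stop.

\emph{The number of steps.} From the formula for the residual,
\begin{equation}\label{nu}
(I-P_Z)\nu=4d\,\xi-d(I-P_Z)y+\mathcal O(\eps).
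\end{equation}
Thus $\ip\nu\xi\ge2d$, and \eqref{rot} gives
\[
\ip{y_{\rm new}}\xi\ge\ip y\xi+2\kappa d-\kappa^2-\mathcal O(1/W)\ge\ip y\xi+\frac{d^2}{2\sigma^2}.
\]
After $i$ steps, $\sigma^2\le6+3id^2$, and $\ip y\xi$ has increased by at least $\frac16\log(1+id^2/2)$. This increase cannot exceed $2$. So we stop within $2\ee^{12}d^{-2}=o(\lambda^{2\alpha+2}/s)$ steps, and $\sigma^2$ stays below an absolute constant. This justifies the bounds used above. Since $P_{X'}=P_{\widetilde X}+yy^\top$, it also proves \eqref{capa}.

Finally, \eqref{rot} and \eqref{nu} give $|\Pi y_{\rm new}|\le|\Pi y|+Cd\eps$. At the end, therefore, $|\Pi y|\le C\eps/d=o(1)$. By \eqref{capb} and $y\perp\widetilde X$, also $|P_Zy|=o(1)$. Hence $|\ip y\xi|\ge1/2$, and the identity $\ip y\xi\xi=y-P_Zy-\Pi y$ shows that the distance in \eqref{capc} is at most $2\eta|\Pi y|\le C\eps$.
\end{proof}

\subsubsection*{Step 3: The data and the resulting error}
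Set $u_0=2w$ and $\tau_j=j\tau+1/\lambda$ for $0\le j<s$. Capture $j$ starts at the first $t_n\ge\tau_j$, with
\[
e_*=e(\tau_j),\qquad Z=Z_j:=S+\spn\{y^1,\dots,y^j\}.
\]
It produces the vector $y^{j+1}$. At all steps $n\ge1$ outside the captures, we set
\begin{equation}\label{data}
u_n=\begin{cases}a(t_n)w'-ww^\top e_n&\text{before capture }0,\\[2pt]
\Big(\frac14(-1)^n+\sum_{j=1}^{s-1}a(t_n-j\tau)\Big)w&\text{after capture }0.\end{cases}
\end{equation}
Step 4 will verify inductively that every capture is possible. Until then, all statements concern the captures already performed and the times up to the start of the next one.

Let $P_0=ww^\top$. For $j\ge1$, let $P_j$ project onto the stored range after capture $j-1$; this range has dimension $j$. Put $Y=[y^1\mid\cdots\mid y^j]$ and $\theta_i=\ip{y^i}w$. By \eqref{capa} and \eqref{capb},
\begin{equation}\label{Y}
\|P_j-YY^\top\|\le\eps,\qquad \|Y^\top Y-I\|\le\eps,\qquad \|P_SY\|_F^2\le2s\theta^2=\frac1{200}.
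\end{equation}
The second bound follows from the first because $Y$ has exactly $j$ columns. Pulse $j$ leaves a residual in the direction $g_j$, where
\begin{equation}\label{g}
g_0=w',\qquad g_j=(I-P_j)w=w-\sum_{i\le j}\theta_iy^i+\mathcal O(\eps)\quad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:resp}
We have $|e(t)|\le C\lambda^{-\alpha}$, and all steps \eqref{data} are $p$-truncations. Moreover,
\begin{equation}\label{resp}
\dist\big(e(\tau_j)-Gg_j-\Xi_j,\,Z_j\big)\le C\sqrt s\,\eps,
\end{equation}
with vectors $\Xi_i$ that satisfy $|\Xi_i|\le C\lambda^{-\alpha-1}$ and
\begin{equation}\label{Xi}
\sum_{i=2}^j|\Xi_i-\Xi_{i-1}|\le C\sqrt s\,\ell\,\lambda^{-\alpha-1}.
\end{equation}
\end{lemma}
\begin{proof}
We argue by induction on the time step, assuming that the earlier steps \eqref{data} were $p$-truncations. The captures take at most $\lambda^{2\alpha+2}$ steps in total, so \eqref{cont} applies. Let $P(t)=P_i$ when exactly $i$ captures have been completed. At a $p$-truncation, $z_n=Pe_n-(I-P)u_n$. Hence
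\[
z(t)=P(t)e(t)-\sum_ia(t-i\tau)g_i+z^{\rm rem}(t).
\]
The remainder consists of interpolation errors of size $\mathcal O(\lambda/N)$, the alternating part of \eqref{data}, and a bounded function supported on the captures. So $|\int_0^tz^{\rm rem}|\le C\lambda^{2\alpha+2}/N\le\eps$. By \eqref{cont} and \eqref{prim},
\begin{equation}\label{volt}
e=e^0-\Gamma*(Pe)+\mathcal O(\eps),\qquad e^0(t)=\sum_iF(t-i\tau)g_i,
\end{equation}
where $F=0$ at negative times.

By \eqref{F}, $|e^0|\le C\lambda^{-\alpha}$ and $|\int_0^te^0|\le C\lambda^{-\alpha-1}$. Apart from the first one, the jumps of $P(t)$ are $y^i(y^i)^\top+\mathcal O(\eps/s)$, and the $y^i$ are nearly orthonormal. Summation by parts therefore gives $|\int_0^tPe^0|\le C\sqrt s\,\lambda^{-\alpha-1}$. Applying \eqref{prim} and Gronwall's inequality to \eqref{volt}, we get
\begin{equation}\label{small}
|e(t)-e^0(t)|+\Big|\int_0^tPe\Big|\le C\sqrt s\,\lambda^{-\alpha-1}.
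\end{equation}
In particular $|e|\le C\lambda^{-\alpha}$. The next step \eqref{data} thus has $|\widehat u_n|<1$ and is a $p$-truncation. This closes the induction.

Now evaluate \eqref{volt} at $\tau_j$. Since $\ee^{-\lambda\tau}=\lambda^{-\ell}$, \eqref{F} gives $e^0(\tau_j)=Gg_j+\mathcal O(\eps)$. Split $\Gamma$ as in \eqref{gamma}. The vector $(K*(Pe))(\tau_j)$ is within $C\eps$ of $Z_j$ by \eqref{Y}. The vector $(\Gamma_1*(Pe))(\tau_j)$ is $\mathcal O(\sqrt s\,\eps)$ by \eqref{prim} and \eqref{small}. In the remaining term we replace $e$ by $F(\cdot-j\tau)g_j$, at a cost of $\mathcal O(\sqrt s\,\eps)$ by \eqref{F} and \eqref{small}. This proves \eqref{resp} with
\[
\Xi_j=K(0)\int_0^{1/\lambda}\ee^{-L(1/\lambda-t)}P_jF(t)g_j\,{\rm d}t,
\]
and $|\Xi_j|\le C\lambda^{-\alpha-1}$.

To prove \eqref{Xi}, fix $t$ and write $F=F(t)$. For $i\ge2$,
\[
P_iFg_i-P_{i-1}Fg_{i-1}=\ip{y^i}{Fg_i}\,y^i+\mathcal O(\theta\lambda^{-\alpha}).
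\]
By \eqref{g}, $\ip{y^i}{Fg_i}$ equals, up to $\mathcal O(\eps\lambda^{-\alpha})$, the $i$th entry of
\[
Y^\top Fw-\operatorname{tril}(Y^\top FY)\,(\theta_1,\dots,\theta_j)^\top,
\]
where $\operatorname{tril}$ takes the lower triangular part. Every $j\times j$ matrix $B$ satisfies $\|\operatorname{tril}B\|\le C\log(2j)\|B\|$ \cite{KP}. So this vector has norm at most $C\ell\lambda^{-\alpha}$. The Cauchy--Schwarz inequality and integration in $t$ give \eqref{Xi}.
\end{proof}

\subsubsection*{Step 4: Every capture is possible}
Suppose that captures $0,\dots,j-1$ have been performed, where $0\le j<s$. We check the hypotheses of Lemma \ref{lem:cap} for capture $j$.

If $j=0$, all columns appended after $u_0$ vanish, so $H_{n-1}=4ww^\top$. If $j\ge1$, let $X$ be the range of $P_j$. By \eqref{Y}, $\|P_XP_S\|\le1/10$ and $\|P_{Z_j}-P_{X+S}\|\le C\eps$. For each $1\le i\le j$, there are at least $N\tau/4$ disjoint pairs of consecutive steps between captures $i-1$ and $i$. By \eqref{data} and \eqref{lip}, the two columns appended in such a pair differ by $\pm\frac12\sum_{l\le i}\theta_ly^l+\mathcal O(\eps)$. For a unit vector $v\in X$,
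\[
\sum_{i\le j}\Big(\sum_{l\le i}\theta_l\ip{y^l}v\Big)^2\ge\frac14\sum_{i\le j}\theta_i^2\ip{y^i}v^2\ge c\theta^2.
\]
Since $s\eps^2=o(\theta^2)$, \eqref{gram} gives $v^\top H_{n-1}v\ge cN\tau\theta^2-\lambda^{2\alpha+2}\ge W$.

It remains to bound $\eta=\dist(e(\tau_j),Z_j)$ from below. By \eqref{resp} and \eqref{capc},
\[
\dist(Gg_i+\Xi_i,Z_j)\le C\sqrt s\,\eps+\eta\,1_{i=j},\qquad 0\le i\le j.
\]
We have $Gw\in S$ and $g_0=w'$. By \eqref{g}, $\theta_1y^1=w-g_1+\mathcal O(\eps)$, and $\theta_iy^i=g_{i-1}-g_i+\mathcal O(\eps)$ for $i\ge2$. Taking differences and using \eqref{Xi}, we obtain
\begin{align*}
\sum_{b\in\{w,w',y^1,\dots,y^j\}}\dist(Gb,Z_j)&\le\frac C\theta\big(\eta+s^{3/2}\eps+\sqrt s\,\ell\,\lambda^{-\alpha-1}\big)\\
&\le C\sqrt s\,\eta+C\lambda^{-\alpha}\ell^{-3}.
\end{align*}
Lemma \ref{lem:trace} applies by \eqref{Y}, since $s+2\le m_0/2$. So the left side is at least $c\lambda^{-\alpha}\ell^{-2}$. Therefore $\eta\ge c\lambda^{-\alpha-1/2}$, which suffices for large $\lambda$.

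All $s$ captures can thus be performed, and all other steps are $p$-truncations. Hence $k=s$ and $T_{sv}\le\lambda^{2\alpha+2}$. The vectors $u_n$ span $S$ and have norm at most $3$. The last assertion of Theorem \ref{thm:lower} follows by taking $\lambda=N^{1/(4\alpha+6)}$. \qed

\begin{remark}
The solution need not be small compared with the tolerance. The construction may be preceded, on $0\le t\le1/4$, by any solution of rank one whose direction is orthogonal to $\cE$ and whose initial value has norm at least $\tol$. That part is stored exactly and forms a separate block of $H_n$, which is never truncated. This gives data of rank three and arbitrary size with the same growth of $k$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\cN$ consist of $0$ and all steps that are not $p$-truncations, so that $|\cN|=k+T_{sv}$. Let $\widehat U_{\cN}$ be the matrix with columns $\widehat u_n$, $n\in\cN$. We say that a matrix is \emph{within $\beta$ of rank $j$} if its Frobenius distance to some matrix of rank at most $j$ is at most $\beta$.

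We first reduce the problem to approximating $\widehat U_{\cN}$. Similar comparisons of determinants are used in the analysis of greedy algorithms \cite{DPW}.

\begin{lemma}\label{lem:vol}
If $\widehat U_{\cN}$ is within $\beta$ of rank $j\ge1$, then $k\le C(j\Lambda+\beta^2)$.
\end{lemma}
\begin{proof}
We maintain a positive semidefinite matrix $\Theta$ with the same range as $H_n$, such that
\[
\Theta\le H_n,\qquad \Theta\le\sum_{i\in\cN,\,i\le n}\widehat u_i\widehat u_i^\top,\qquad {\det}'\Theta\ge|u_0|^2.
\]
Here $\det'$ is the product of the positive eigenvalues. Start with $\Theta=u_0u_0^\top$, and leave $\Theta$ unchanged at a $p$-truncation. At any other step put $\Theta_+=\Theta+\widehat u_n\widehat u_n^\top$. Then $\det'\Theta_+=p^2\det'\Theta$ and $\Theta_+\le H_+:=H_{n-1}+\widehat u_n\widehat u_n^\top$.

If there is no truncation, take $\Theta_{\rm new}=\Theta_+$. Otherwise take
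\[
\Theta_{\rm new}=\Theta_+-\frac{\Theta_+q_nq_n^\top\Theta_+}{q_n^\top\Theta_+q_n}.
\]
This Schur complement has the range of $H_n$. Compressing $\Theta_{\rm new}\le H_+$ to $q_n^\perp$ gives $\Theta_{\rm new}\le H_n$. Also
\[
{\det}'\Theta_{\rm new}=\frac{\det'\Theta_+}{q_n^\top\Theta_+q_n}\ge\frac{p^2}{\mu_n^2}\,{\det}'\Theta\ge{\det}'\Theta.
\]

At the final step we conclude that the singular values $\sigma_i$ of $\widehat U_{\cN}$ satisfy $\prod_{i\le k}\sigma_i^2\ge|u_0|^2$. Assume $k>j$. For $i\le j$ we have $\log\sigma_i^2\le C\Lambda$ by Lemma \ref{lem:reg}. For $i>j$ we use $\log\sigma_i^2\le\sigma_i^2-1$. This gives $-2\Lambda\le Cj\Lambda+\beta^2-(k-j)$.
\end{proof}

\begin{proof}[Proof of \eqref{up1}]
By Lemma \ref{lem:reg}, the even and the odd subsequence of $(e_n)$ have total variation at most $C$. So, for any integer $J\ge1$, all $e_n$ lie within $C/J$ of a set of $2J$ points. Thus $\widehat U_{\cN}$ is within $1+C|\cN|^{1/2}/J$ of rank $r+2J$, and Lemma \ref{lem:vol} gives
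\begin{equation}\label{coarse}
k\le C\Big(J\Lambda+\frac{k+T_{sv}}{J^2}\Big).
\end{equation}
Take $J$ to be a large constant multiple of $(1+T_{sv})^{1/3}$, rounded up.
\end{proof}

For \eqref{up2} we must also show that the directions of the residuals $\rho_n$ change slowly on average. This is the counterpart of the factor $\theta\sim s^{-1/2}$ in the construction.

\begin{lemma}\label{lem:rho}
If $|\cN|\le2N^{1/3}$ and $\Lambda\le J\le N^{1/6}$, then $\rho-e^p$ is within $C\sqrt{N\Lambda/J}$ of rank $CJ$.
\end{lemma}
\begin{proof}
The matrices $D_n=(I+N^{-1/2}\widehat H_n)^{-1}$ form a decreasing sequence of positive contractions. All $x_n$ lie in the range of $\widehat U_{\cN}$, so $\rank\widehat H_N\le|\cN|$. The determinant identity from recursive least squares \cite{LW} gives
\begin{equation}\label{pot}
\sum_nx_n^\top D_nx_n=\sqrt N\sum_n\Big(1-\frac{\det D_n}{\det D_{n-1}}\Big)\le-\sqrt N\log\det D_N\le CN^{5/6}\Lambda,
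\end{equation}
where $D_{-1}=I$. At a $p$-truncation $H_n\rho_n=0$. Hence, by \eqref{gram},
\[
|(I-D_n)\rho_n|^2\le N^{-1/2}\rho_n^\top\widehat H_n\rho_n\le N^{-1/2}T_{sv}.
\]
Let $u_n^\circ$ be the columns of $U^\circ$, and let $\sum'$ denote summation over the $p$-truncations. We have $\rho_n-D_n\widehat u_n=(I-D_n)\rho_n-D_nx_n$, and Lemma \ref{lem:reg} gives $\sum_n|\widehat u_n-u_n^\circ-e^p_n|^2\le C(1+T_{sv})$. Together with \eqref{pot} and $\widehat u_n=x_n+\rho_n$, these estimates yield
\begin{equation}\label{two}
{\sum}'|\rho_n-D_n(u_n^\circ+e_n^p)|^2\le CN\Lambda/J,\qquad {\sum}'(u_n^\circ)^\top D_nu_n^\circ\le CN.
\end{equation}

Let the columns of $V$ be an orthonormal basis of the range of $U^\circ$. The sequence $\delta_n=-\log\det(V^\top D_nV)$ is nondecreasing and lies in $[0,C\Lambda]$. Split $\{0,\dots,N\}$ into at most $CJ$ intervals, each with at most $2N/J$ indices, on which $\delta_n$ varies by at most $\Lambda/J$. Let $i=i(n)$ be the first index of the interval containing $n$.

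The eigenvalues of $V^\top D_iV$ relative to $V^\top D_nV$ are at least one, and their product is at most $\ee^{\Lambda/J}$. Therefore
\[
|(D_i-D_n)u_n^\circ|^2\le(u_n^\circ)^\top(D_i-D_n)u_n^\circ\le\frac{2\Lambda}J(u_n^\circ)^\top D_nu_n^\circ.
\]
Let $i'$ be the first index of the next interval, with $i'=N$ for the last one. Since $e^p$ is bounded and has bounded variation, summation by parts gives
\[
\sum_n|(D_i-D_n)e_i^p|^2\le\frac{2N}J\sum_{\text{intervals}}(e_i^p)^\top(D_i-D_{i'})e_i^p\le\frac{CN}J.
\]
Also $\sum_n|e^p_n-e^p_i|^2\le CJ^{-2}\|\partial e^p\|_F^2\le CN/J^2$.

Now approximate $e^p_n$ by $e^p_i$. Approximate $\rho_n$ by $D_i(u_n^\circ+e^p_i)$ at the $p$-truncations; at all other steps $\rho_n=0$. On each interval these approximations span at most $r+2$ dimensions. By \eqref{two} and the last three estimates, their total squared error is at most $CN\Lambda/J$.
\end{proof}

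\begin{proof}[Proof of \eqref{up2}]
If $k>T_{sv}$, then \eqref{up1} gives $k\le C\Lambda^{3/2}$. If $|\cN|\le\Lambda^4$, then $k\le\Lambda^4$. We may therefore assume that $\Lambda^4\le|\cN|\le2T_{sv}\le2N^{1/3}$. Put
\[
J=\big\lceil\max\{\Lambda,|\cN|^{1/(2\alpha+2)}\}\big\rceil\le2|\cN|^{1/4}.
\]
By Lemma \ref{lem:rho} and \eqref{omega}, the matrix $y=(\partial^\alpha\omega)*(\bar\rho-\bar e^p)$ is within $C\sqrt{N\Lambda/J}$ of rank $CJ$. Moreover, $\|y\|_F\le C\sqrt N$ and $\partial^\alpha e^p=\Psi y$.

We next use the low numerical rank of real Vandermonde matrices; compare \cite{BT}. The functions $x^n$, $0\le n\le N$, lie within $N^{-3}$ of a common space of dimension $C\log^2N$, uniformly on $[-1,1]$. To see this, treat the two signs of $x$ separately and write $|x|=\ee^{-t}$. On $[0,1/N]$, and on each dyadic interval up to $3\log N$, expand $\ee^{-nt}$ about the midpoint to degree $C\log N$. The expansion converges geometrically, since $|\ee^{-nt}|\le\ee$ on the concentric disc of three times the radius. For larger $t$, use a constant.

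Thus $R^n=\sum_lc_{ln}\phi^{(l)}(R)+\mathcal O(N^{-3})$, with $C\log^2N$ functions $\phi^{(l)}$ and scalars $c_{ln}$. Up to an operator of norm $CN^{-2}$, the map $\Psi$ is then a sum of $C\log^2N$ maps $y\mapsto\phi^{(l)}(R)(I-R)(c_l*y)$. None of them increases rank. Consequently,
\begin{equation}\label{der}
\partial^\alpha e^p\text{ is within }C\sqrt{N\Lambda/J}\text{ of rank }CJ\Lambda^2.
\end{equation}

The columns $e^p_n$, $n\in\cN$, form the matrix $(\partial^\alpha e^p)\mathcal I$, where
\[
\mathcal I_{jn}=\Delta t^\alpha\binom{n-j+\alpha-1}{\alpha-1}1_{j\le n},\qquad 0\le j\le N,\quad n\in\cN.
\]
Split $\{0,\dots,N\}$ into at most $CJ$ intervals, each containing at most $2N/J$ indices and at most $2|\cN|/J$ elements of $\cN$. For $n$ in a given interval, the entries with $j$ in earlier intervals are polynomials in $n$ of degree less than $\alpha$. So the part of $\mathcal I$ outside the diagonal blocks has rank at most $CJ$. The entries in the diagonal blocks are at most $CN^{-1}J^{1-\alpha}$, so the block diagonal part has spectral norm at most $C(|\cN|/N)^{1/2}J^{-\alpha}$.

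Combining this with \eqref{der} and the bound on $e^{sv}$ in Lemma \ref{lem:reg}, we find that $\widehat U_{\cN}$ is within $\beta$ of rank $CJ\Lambda^2$, where
\[
\beta^2\le C\Big(\frac{|\cN|\Lambda}{J^{2\alpha+1}}+\frac{|\cN|T_{sv}}N+1\Big)\le CJ\Lambda.
\]
Lemma \ref{lem:vol} gives $k\le CJ\Lambda^3$, and \eqref{up2} follows.
\end{proof}

\begin{remark}\label{rem:fix}
Suppose that the singular value test uses the threshold $\tol/2$, while the residual test still uses $\tol$. Then each singular value truncation multiplies $\det'\Theta$ by at least $4$. Lemma \ref{lem:vol}, and hence \eqref{coarse}, hold with $k+T_{sv}$ on the left. Taking $J$ to be a large constant gives $k+T_{sv}\le C\Lambda$ under the hypotheses of \eqref{up1}.
\end{remark}

\section{Conclusion}\label{sec:end}
With a common tolerance, the incremental SVD method for \eqref{pde} can store a number of vectors that grows like a power of $N$, even when the uncompressed solution has rank two. For kernels satisfying Assumption \ref{ass}, solutions of fixed rank and $N\ge T_{sv}^3$, the optimal exponent of $T_{sv}$ in the storage bound is $1/(2\alpha+2)$.

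We have not determined the optimal exponent in terms of $N$ alone. Up to powers of $\Lambda$, our results place it between $1/(4\alpha+6)$ and $1/3$. They also do not cover weakly singular kernels, general elliptic operators or rounding errors.

\end{document}
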